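# A singularly perturbed linear control problem in dimension three with no periodic optimal regime

Claude

*Autonomous unpublished manuscript*

**Abstract:** We maximize the mean absolute value of a linear output of a stable linear system with one bounded scalar control. In the plane a periodic optimum always exists. For every control interval that is not symmetric about the origin, we construct a three-dimensional system for which none exists. Its maximizing limit occupational measure is unique and is coded by an irrational rotation. For the interval $[-1,1]$ we obtain a three-dimensional example without a periodic optimum whose payoff is a sum of two absolute values.

**Keywords:** singular perturbations, optimal control, limit occupational measures, periodic optimization, Sturmian sequences

## 1. Introduction

This paper concerns the behavior, as $\varepsilon\to0$, of the problem

$$
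\begin{aligned}
&\text{maximize}\quad \int_0^1|y_1-\kappa y_2-\gamma y_3|\,dt\\
&\text{subject to}\quad \varepsilon\frac{dy_1}{dt}=-y_1-\omega^2y_2+u,\qquad
\varepsilon\frac{dy_2}{dt}=y_1-y_2,\qquad
\varepsilon\frac{dy_3}{dt}=-\lambda y_3+u.
\end{aligned}\tag{1.1}
$$

Here $\kappa,\gamma,\omega,\lambda$ are positive constants, and $u$ ranges over a compact interval $U$ of positive length. The problem belongs to the class

$$
\text{maximize}\quad\int_0^1|c\cdot y|\,dt\qquad\text{subject to}\quad \varepsilon\frac{dy}{dt}=Ay+bu,\quad u\in U,\tag{1.2}
$$

where all eigenvalues of $A$ have negative real parts.

Veliov (1996) proposed a planar member of this class, with $U=[-1,1]$, as an example in which order reduction fails. Artstein (2002) solved it: a maximizing limit occupational measure is carried by a closed orbit, along which the control switches twice. Artstein and Bright (2010) then showed that bounded planar problems have, in great generality, a stationary or periodic optimal solution; see also Bright (2015). Their solution may use relaxed controls, but for (1.2) relaxed trajectories are ordinary ones.

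In higher dimensions periodic solutions are known to be nearly optimal under controllability assumptions; see Colonius and Kliemann (1989). Exact optimality is easily destroyed if one may design a nonlinear equation and a payoff for the purpose. The class (1.2) offers little such freedom, and one might hope that its linear dynamics and simple payoff would carry the planar result further.

We show that the result stops at dimension two. For every interval $U$ that is not symmetric about $0$, for instance $[0,1]$ or $[-0.99,1]$, we find $\omega,\lambda,\gamma$ and an interval of values of $\kappa$ on which (1.1) has a unique maximizing limit occupational measure. For uncountably many of these values no periodic trajectory is optimal. For the others the optimum is periodic, but the number of switches per period is unbounded (Theorem 5.1). Periodicity also fails for $U=[-1,1]$ once a multiple of $|y_3|$ is added to the payoff (Theorem 5.2).

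The closest counterexample we know of concerns the stability of switched linear systems. Periodic switching decides stability up to dimension three (Bochi and Morris, 2026), but not in dimension four (Morris, 2025). There the control multiplies the state, whereas in (1.2) it is additive. Optimizers coded by rotations are familiar from lattice models (Hubbard, 1978; Bak and Bruinsma, 1982), from chains with nonconvex interactions (Marchand, Hood and Caillé, 1987), and from matrix products (Bousch and Mairesse, 2002). Our last step, an exchange of the tails of two optimal solutions, follows that tradition and in particular Aubry and Le Daeron (1983). The main work is to show that an ordering of this kind is forced in (1.1), where all measurable controls compete.

The mechanism is as follows. We choose the planar part of the system so that an isolated pulse of control exactly breaks even. A slow rotation and the third variable then create exponentially small forces between pulses. These are tuned so that single pulses and bound pairs are equally profitable. A still smaller force makes the two kinds alternate as evenly as possible.

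Section 2 collects facts about (1.2). Section 3 identifies the pulse, and Section 4 proves that optimal controls consist of single pulses and pairs. Section 5 determines their order and concludes with the two theorems.

## 2. The general case

From now on $t$ denotes the fast time, so that $\dot y=Ay+bu$. The *limit value* is the limit of the values of (1.2) as $\varepsilon\to0$. A *limit occupational measure* is a weak limit of the distributions of uniformly bounded trajectories over intervals whose lengths tend to infinity. It is *maximizing* if the integral of the payoff against it equals the limit value. Equilibria count as periodic trajectories.

After multiplying $u$ and $y$ by a constant, we may assume that $U=[1-\theta,1]$ with $0<\theta\le2$. The symmetric case is $\theta=2$. Put

$$h(t)=c\cdot e^{At}b,\qquad G=\int_0^\infty h\,dt,\qquad \alpha=G/2,\qquad\beta=G/\theta .$$

Substitute $u=1-\theta\chi$ and $y=-A^{-1}b-\theta X$, and write $w=c\cdot X$. Then $\dot X=AX+b\chi$ with $0\le\chi\le1$, and

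$$|c\cdot y|=G+2\theta\big[(w-\beta)_+-\alpha\chi\big]-\theta\frac d{dt}(c\cdot A^{-1}X).\tag{2.1}$$

We introduce a second control $\psi\in[0,1]$. The bracket in (2.1) is the maximum over $\psi$ of

$$L=\psi(w-\beta)-\alpha\chi .$$

A *process* is a measurable pair $(\chi,\psi):\mathbb R\to[0,1]^2$, together with the unique bounded solution $X$. Processes form a compact metrizable space in the weak* topology. On this space $X(t)$ and $\int_s^tL$ are continuous.

Let $v\ge0$ be the supremum of the mean of $L$ over periodic processes. Since $w=h*\chi$, the number $v$ depends continuously on $(h,\alpha,\beta)\in L^1\times\mathbb R^2$.

The following notions come from dissipativity and weak KAM theory (Willems, 1972; Fathi, 1997).

DEFINITION 2.1 *A storage function is a function $V$ on the state space such that*

$$|V(X)-V(X')|\le\int_0^\infty|c\cdot e^{At}(X-X')|\,dt\tag{2.2}$$

*and, along every controlled trajectory,*

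$$\int_s^t(L-v)\le V(X(s))-V(X(t)).\tag{2.3}$$

*A process is calibrated by $V$ if equality holds in (2.3) for all $s<t$.*

PROPOSITION 2.1 *A storage function exists, and the limit value of (1.2) is $G+2\theta v$. Suppose that the means of $L$ over $[0,T_n]$, along a sequence of processes with $T_n\to\infty$, tend to $v$. Then every limit of the distributions of their time shifts is an invariant probability which, for any given storage function, is carried by calibrated processes.*

*Proof.* Let $V(X)$ be the supremum of $\int_0^T(L-v)$ over all $T\ge0$ and all controls, starting from $X$. Repeating the controls periodically gives a periodic process whose state differs from the given one on $[0,T]$ by an exponentially decaying term. Hence $V$ is finite. Linearity gives (2.2), and concatenation gives (2.3). The limit value now follows from (2.1).

The difference between the two sides of (2.3) on $[0,1]$ is a continuous nonnegative function of the process. Its integral against the limiting invariant probability is zero, which proves the last claim. ■

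In particular, calibrated processes exist, any two storage functions calibrate a common process, and optimal periodic processes are calibrated. Moreover, every maximizing limit occupational measure is the distribution of $y(0)$ under an invariant probability on calibrated processes.

For a process, define

$$P(t)=\int_t^\infty\psi(s)e^{A^{T}(s-t)}c\,ds,\qquad p=b\cdot P .$$

PROPOSITION 2.2 *Along a calibrated process,*

$$V(X')\ge V(X(t))+P(t)\cdot(X'-X(t))\quad\text{for all }X'.\tag{2.4}$$

*Almost everywhere, $\chi=1$ where $p>\alpha$ and $\chi=0$ where $p<\alpha$. Likewise, $\psi=1$ where $w>\beta$ and $\psi=0$ where $w<\beta$. At all times,*

$$(w-\beta)_++(p-\alpha)_++P\cdot AX=v.\tag{2.5}$$

*If $v=0$, then $P\cdot X\ge0$.*

*Proof.* Apply the controls used on $[t,T]$ to the initial state $X'$, use (2.3), and let $T\to\infty$. This gives (2.4).

By (2.3) and (2.4), the restriction of the process to $[s,t]$ maximizes $\int(L-v)+P(t)\cdot X_{\rm final}$ among trajectories from $X(s)$ with free final time and free final state. The costate of this problem is $P$. The maximum principle (Pontryagin et al., 1962) gives the sign rules and the vanishing of the maximized Hamiltonian, which is (2.5).

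If $v=0$, the zero controls give $V(X)\ge V(0)$. Now take $X'=0$ in (2.4). ■

OBSERVATION 2.1 *Suppose that the data converge and that the limit matrix is stable. Along a subsequence, storage functions normalized by $V(0)=0$ converge to a storage function of the limit problem. Limits of calibrated processes are calibrated.*

*Proof.* Use (2.2) and the Arzelà–Ascoli theorem, and pass to the limit in (2.3). ■

We also need a classical fact on balanced sequences; see Morse and Hedlund (1940), Lothaire (2002, Chapter 2), and Bousch and Mairesse (2002).

PROPOSITION 2.3 *Let $\Omega\subset\{1,2\}^{\mathbb Z}$ be nonempty, closed and shift invariant. Suppose there is no word $\mathbf w$, possibly empty, such that both $1\mathbf w1$ and $2\mathbf w2$ occur in members of $\Omega$. Then there is $\rho\in[0,1]$ such that every occurring word of length $n$ contains between $n\rho-1$ and $n\rho+1$ twos. The only invariant probability on $\Omega$ is the distribution of*

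$$k\mapsto1+\lfloor(k+1)\rho+s\rfloor-\lfloor k\rho+s\rfloor,\qquad s\ \text{uniform in }[0,1].\tag{2.6}$$

## 3. A planar problem at its threshold

Fix $0<\theta<2$ from now on.

DEFINITION 3.1 *Let $\sigma=(a,t_1,t_2)$ with $0<t_1<a<t_2$. The pulse of shape $\sigma$ starting at $s$ is the pair $\chi=1_{[s,s+a]}$, $\psi=1_{[s+t_1,s+t_2]}$. A train is a sum of pulses whose intervals $[s,s+t_2]$ are disjoint. Times outside these intervals are idle.*

Put $H(t)=\int_0^th$, $K(t)=\int_0^tH$ and $t_3=t_2-a$. The total payoff $\int L$ of an isolated pulse is

$$\Phi(\sigma)=[K(t_2)-(\alpha+\beta)t_2]-[K(t_1)-\beta t_1]-[K(t_3)-\alpha t_3].\tag{3.1}$$

In this section we set $\omega=\gamma=0$ in (1.1) and discard the third equation. Thus $h(t)=(1-\kappa t)e^{-t}$ and $G=1-\kappa$.

LEMMA 3.1 *There are $\kappa_*\in(0,1)$ and a shape $\sigma_*$ with the following properties at $\kappa=\kappa_*$.*

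(i) *We have $v=0$. Every calibrated process is either zero or a single pulse of shape $\sigma_*$.*

(ii) *For this pulse, $p-\alpha$ vanishes only at the two switching times of $\chi$, and $w-\beta$ only at those of $\psi$. All four zeros are simple.*

(iii) *The shape $\sigma_*$ is a nondegenerate local maximum of $\Phi$, with $\Phi(\sigma_*)=0$ and $\partial_\kappa\Phi(\sigma_*)>0$.*

*Proof.* For a periodic process, the mean of $\psi w$ is at most the smaller of the means of $\chi$ and $\psi$, because $\int h_+\le1$. For small $\kappa$ we have $\alpha+\beta>1$, and hence $v=0$. At $\kappa=1$ we have $\alpha=\beta=0$, and hence $v>0$. Let $\kappa_*$ be the largest zero of $v$ in $[0,1]$.

For $\kappa>\kappa_*$, a calibrated process has $w>\beta$ at some time, which we shift to $0$. Observation 2.1 then gives a nonzero calibrated process at $\kappa_*$.

Consider any nonzero calibrated process at $\kappa_*$. Its control $\chi$ is not zero, since otherwise $w=0$ and $\psi=0$. Put $\hat\psi(t)=\int_t^\infty e^{t-s}\psi(s)\,ds\le1$. From $h'=-h-\kappa e^{-t}$ we get

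$$\dot w=\chi-w-\kappa X_1,\qquad \dot p=-\psi+p+\kappa\hat\psi,\qquad P\cdot AX=-P\cdot X-\kappa X_1\hat\psi .$$

Suppose that $p=\alpha$ and $X_1>0$ at some time. Then $\hat\psi>0$, so Proposition 2.2 forces $w>\beta$. Hence $\psi=1$ nearby, and at that time $\dot p\le\alpha-G<0$.

Now $X_1>0$ at all times after the infimum of the essential support of $\chi$. On that interval $p-\alpha$ can only cross zero downward, so $\chi$ is the indicator of an interval. This interval is bounded. Otherwise $L$ would tend along it to $(G-\beta)_+-\alpha$, which is negative because $\theta<2$, whereas calibration keeps $\int L$ bounded.

We may therefore take $\chi=1_{[0,a]}$, and we know that $w(a)>\beta$. On $[0,a]$ we have $w=H$, which increases up to $1/\kappa$ and decreases afterward. So $w-\beta$ has exactly one zero $t_1$ there, and it is simple. After $a$ we have $\dot w<0$ whenever $w=\beta$, which gives exactly one further zero $t_2$. Before $t_1$ we have $\psi=0$, so $\dot p>0$ whenever $p=\alpha$. The process is thus a pulse satisfying (ii).

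By (2.3), $\Phi\le0$ for every shape, with equality for this one. Differentiating (3.1) gives

$$H(t_1)=\beta,\qquad H(t_3)=\alpha,\qquad H(t_2)=\alpha+\beta .$$

Since $t_1,t_3<t_2$, both $t_1$ and $t_3$ are smaller than $1/\kappa$. The first bracket of (3.1) has a local maximum at $t_2$, which forces $t_2>1/\kappa$. These conditions determine the shape uniquely. The Hessian in $(t_1,t_2,t_3)$ is diagonal, with the negative entries $-h(t_1)$, $h(t_2)$ and $-h(t_3)$.

Finally, $\Phi(\sigma_*)$ is affine in $\kappa$. It is negative at $\kappa=0$, by the estimate at the start of the proof, and vanishes at $\kappa_*$. ■

## 4. The structure of the optimal controls

We first fix some constants. Let

$$\varphi_\Pi(Z)=Z+\Pi\log(1+1/Z),\qquad \mu_0=\min_{Z>0}\varphi_{1/25}(Z),\qquad\varphi=\varphi_{1/25}-\mu_0 .$$

The function $\varphi$ has positive second derivative and tends to infinity at both ends of $(0,\infty)$. Let $Z_0$ be its minimum point. Let $B_*>0$ be the minimum of $\varphi(Z)+\varphi((1+Z)/4)$, attained at $Z_-$, and put $Z_+=(1+Z_-)/4$. Differentiation gives

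$$Z_0(1+Z_0)=Z_-(1+Z_+)=1/25 .$$

Hence $Z_-<Z_0<0.04$, $\ 0.25<Z_+<0.26$, and

$$B_*\le\varphi((1+Z_0)/4)<\varphi(0.3).\tag{4.1}$$

Define

$$r_1=-\log_4(5Z_0)=\log_4(5+5Z_0),\qquad r_2=-\log_4(5Z_-)=\log_4(5+5Z_+).$$

Then $1.16<r_1<r_2<1.33$.

Write $\sigma_*=(a_*,t_1^*,t_2^*)$ and set

$$W(x)=-\frac1\Gamma\int_0^{a_*}\!\!\int_{t_1^*}^{t_2^*}\big(1-\kappa_*(x+t-s)\big)e^{-(x+t-s)}\,dt\,ds .$$

This is a positive multiple of $(x-x_0)e^{-x}$ for some $x_0$. It has a unique, nondegenerate maximum at a point $x_*$. Choose $\Gamma>0$ so that $W(x_*)=B_*$.

For a large number $d$, we take in (1.1)

$$\omega=\frac\pi d,\qquad\lambda=\frac{\log4}d,\qquad \gamma=\frac{\eta}{a_*(t_2^*-t_1^*)},\qquad\text{where }\eta=\Gamma e^{-d}.\tag{4.2}$$

The impulse response is

$$h(t)=k(t)-\gamma e^{-\lambda t},\qquad k(t)=e^{-t}\Big(\cos\omega t-\kappa\frac{\sin\omega t}\omega\Big).$$

As $d\to\infty$, it converges to the planar one with all derivatives, both locally uniformly and in $L^1$.

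Fix a small closed ball $\Sigma$ about $\sigma_*$. By Lemma 3.1(iii), for large $d$ and $\kappa$ near $\kappa_*$, the function $\Phi$ is uniformly strictly concave on $\Sigma$ and $\partial_\kappa\Phi$ has a positive lower bound. For $|\mu-\mu_0|\le1$ we can therefore define $\kappa$ by

$$\max_\Sigma\Phi=\mu\eta.\tag{4.3}$$

This $\kappa$ is continuous and strictly increasing in $\mu$. As $d\to\infty$, it tends to $\kappa_*$ and the maximizing shape tends to $\sigma_*$. We write $z=X_3$ and $\Pi=v/(\eta\lambda)$.

CONVENTION 4.1 *Unless stated otherwise, limits are taken as $d\to\infty$ and $\mu\to\mu_0$. All estimates are uniform in the storage function, the process and the position along it. The letter $C$ denotes positive constants, and $f\asymp g$ means $C^{-1}g\le f\le Cg$.*

LEMMA 4.1 *Every calibrated process is a train. Its shapes tend to $\sigma_*$, and the distances between its pulses tend to infinity.*

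*Proof.* We have $0\le z\le1/\lambda$, so by (2.2) the dependence of $V$ on $z$ is at most $\gamma/\lambda^2=o(1)$. The argument of Observation 2.1 thus applies to $V(X_1,X_2,0)$. Limits of calibrated processes are calibrated for the planar problem.

Choose any times at which $p\ge\alpha$ or $w\ge\beta$, and shift them to $0$. Every limit is nonzero, so it is the pulse of Lemma 3.1. The functions $w$, $p$, $\dot w-h(0)\chi$ and $\dot p+h(0)\psi$ converge locally uniformly.

The four zeros in Lemma 3.1(ii) are distinct. Near each of them, the control entering the relevant derivative is therefore eventually constant, and the zero persists as a single crossing. On any fixed interval containing the limiting pulse in its interior, the process is eventually exactly one pulse, with shape tending to $\sigma_*$. Where $p<\alpha$ and $w<\beta$, both controls vanish. ■

Through $k$, a pulse of shape $\sigma$ adds the amount

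$$I(g,\sigma,\sigma')=\int_0^a\!\!\int_{t_1'}^{t_2'}k(g+t-s)\,dt\,ds$$

to the payoff of a pulse of shape $\sigma'$ starting $g$ units later. Since $k(d+t)=-e^{-d}k(t)$, the function $\eta^{-1}I(d+x,\sigma,\sigma')$ converges locally with all derivatives. Its limit at $\sigma=\sigma'=\sigma_*$ is $W(x)$. Moreover, for a fixed large $C_1$,

$$|I(d+x)|\le C\eta(1+|x|)e^{-x},\qquad I(g)\le-C^{-1}e^{-g}\quad(C_1\le g\le d-C_1).\tag{4.4}$$

The first bound follows from $|k(t)|\le(1+|t|)e^{-t}$. The second follows from $\omega^{-1}\sin\omega t\ge\frac2\pi\min(t,d-t)$ on $[0,d]$.

For a train as in Lemma 4.1, with starting times $s_j$ and shapes $\sigma_j$, put

$$g_j=s_j-s_{j-1},\qquad B_j=\eta^{-1}\sum_{i<j}I(s_j-s_i,\sigma_i,\sigma_j),\qquad Z(t)=\sum_{s_i<t}e^{-\lambda(t-s_i)}.$$

At idle times $z=a_*Z(1+o(1))$. The payoff of the $j$th pulse is

$$\Phi(\sigma_j)+\eta B_j-\eta Z(s_j)(1+o(1)).\tag{4.5}$$

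With the conventions $W(-\infty)=-\infty$ and $W(\infty)=0$, we have

$$g_j-d\to x\in[-\infty,\infty]\quad\Longrightarrow\quad B_j\to W(x).\tag{4.6}$$

Indeed, if $x>-\infty$, the terms with $i<j-1$ sum to $o(1)$ by (4.4). If $x=-\infty$, the terms at distance at least $d-C_1$ have a bounded sum, the others are negative, and the nearest tends to $-\infty$.

DEFINITION 4.1 *A cell is a piece of a train that starts with $z=a_*/5$ and is idle for a time $r$. A cell of type 1 then contains one pulse, of shape $\sigma$. A cell of type 2 contains two pulses, of shapes $\sigma$ and $\sigma'$, starting $d+x$ apart. The cell ends when $z$ falls back to $a_*/5$, a time $r'$ after the start of its last pulse.*

PROPOSITION 4.1 *Every calibrated process is a doubly infinite concatenation of cells. In a cell of type $N$, the shapes tend to $\sigma_*$, both $r/d$ and $r'/d$ tend to $r_N$, and $x\to x_*$ if $N=2$. Furthermore, $\Pi\to1/25$.*

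*Proof.* Repeat the maximizing shape in (4.3) with period $2r_1d$. Then $Z(s_j)=Z_0$ and $B_j=o(1)$, so (4.5) gives $\Pi\ge1/25-o(1)$. In particular $v>0$. For fixed $d$, a calibrated train therefore has idle intervals of bounded length and is doubly infinite.

For idle times $t<t'$,

$$\lambda(t'-t)=\sum_{t<s_j<t'}\log\big(1+1/Z(s_j)\big)-\log\frac{Z(t')}{Z(t)} .$$

Put $\Pi'=\min(\Pi,1/25)$. Combining this identity with calibration, (4.3) and (4.5), we get

$$\sum_{t<s_j<t'}D_j+(\Pi-\Pi')\lambda(t'-t)\le\Pi'\log\frac{Z(t')}{Z(t)}+\frac{V(X(t'))-V(X(t))}\eta,\tag{4.7}$$

where $D_j=(1-e_d)\varphi(Z(s_j))-B_j-e_d$ for a suitable $e_d=o(1)$.

Call $g_j$ a *bond* if $|g_j-d|\le\sqrt d$. For a bond, (4.6) and the definition of $Z$ give

$$B_j\le B_*+o(1),\qquad Z(s_j)=\tfrac14\big(1+Z(s_{j-1})\big)(1+o(1)).$$

If $g_j$ is not a bond, then $B_j\le o(1)$.

Divide the pulses into groups. A pulse not preceded by a bond forms a group, together with the next pulse if the two are bonded. Each remaining pulse is preceded by two successive bonds, and forms a group by itself. For such a pulse $Z(s_j)\ge5/16-o(1)$, so $D_j$ has a positive lower bound by (4.1).

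Fix a small $\tau>0$. Call a group *good* if it is one of the following:

- a single pulse with $|Z(s_j)-Z_0|\le\tau$;
- a pair with $|Z(s_j)-Z_-|\le\tau$ and $|g_{j+1}-d-x_*|\le\tau$.

By the definitions of $\mu_0$ and $B_*$, the sum of the $D_j$ over any group is at least $-o(1)$. The extremal points $Z_0$, $Z_-$ and $x_*$ are unique. Hence, by (4.6), the sum over a group that is not good is at least a constant $c_\tau>0$.

Between two adjacent good groups there is exactly one idle time with $z=a_*/5$. Call it a *cut*. Its distance from either group is $(r_N+O(\tau))d$, where $N$ is the size of that group. At a cut, $(X_1,X_2)=O(de^{-1.15d})$. By (2.2), the right side of (4.7) is therefore $o(1)$ when $t$ and $t'$ are cuts.

Every half-line contains a cut. Otherwise at least every second group on it would fail to be good, and the left side of (4.7) would be unbounded. For fixed $d$ the right side is bounded.

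Suppose that $n>1$ groups lie between successive cuts. At least $n/3$ of them are not good, so (4.7) gives $n(c_\tau/3-o(1))\le o(1)$, which is impossible. Thus exactly one group lies between successive cuts, and it is good. Now (4.7) also gives $\Pi-\Pi'=o(1)$. Since $\tau$ was arbitrary, the proof is complete. ■

## 5. Solving (1.1)

Call the sequence of cell types of a calibrated process its *itinerary*. All cells begin and end at the same value of $z$, so they interact only through

$$\zeta=e^{-5\pi i/4}(X_1+i\omega X_2).$$

Let $\xi=(r,\sigma)$ or $\xi=(r,x,\sigma,\sigma')$ be the parameters of a cell occupying $[0,T]$, and put $\nu=-1+i\omega$. If the cell is entered in state $\zeta$, then

$$\int_0^T(L-v)=J(\xi)-\operatorname{Re}(\zeta Q(\xi)),\qquad \zeta(T)=Y(\xi)+E(\xi)\zeta,$$

where

$$Q=e^{\pi i/4}\Big(1+\frac{i\kappa}\omega\Big)\int_0^T\psi e^{\nu t}dt,\qquad Y=e^{-5\pi i/4}\int_0^T\chi e^{\nu(T-t)}dt,\qquad E=e^{\nu T},$$

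and

$$J=\sum_{\rm pulses}\Phi+I(d+x,\sigma,\sigma')-\eta R.\tag{5.1}$$

The term $I$ is absent for type 1. The quantity $\eta R$ consists of $vT$ and the losses through $z$ that are not already counted in $\Phi$.

Solving the linear equation for $z$ shows that $R$ and $r'/d$ are smooth functions of $r/d$, $x/d$, the shapes, $\Pi$ and $\lambda$, including at $\lambda=0$. Put $Z=4^{-r/d}/5$ and $Z'=(1+Z)/4$. At $\lambda=0$, $x/d=0$ and shapes $\sigma_*$, these functions are

$$
\begin{aligned}
R&=\varphi_\Pi(Z),& r'/d&=\log_4(5+5Z)&&\text{(type 1)},\\
R&=\varphi_\Pi(Z)+\varphi_\Pi(Z'),\quad& r'/d&=\log_4(5+5Z')&&\text{(type 2)}.
\end{aligned}\tag{5.2}
$$

For $\Pi=1/25$, this $R$ has a nondegenerate minimum at $r/d=r_N$.

Let $\Xi_N$ be the box in which $r/d$, $x$ and the shapes lie within $\tau$ of $r_N$, $x_*$ and $\sigma_*$. Fix $\tau$ so small that the following hold on the boxes:

- the second derivatives of $R$ in $r/d$ and of $-I/\eta$ in $x$ have positive lower bounds;
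- $r/d$ and $r'/d$ lie in $[1.155,1.345]$, and their values for type 2 exceed those for type 1 by a fixed amount;
- the shapes lie in $\Sigma$, and $z>a_*/5$ between the two pulses of a pair.

By Proposition 4.1, all cells of calibrated processes lie in these boxes. Put $\delta=e^{-1.1d}$, so that $\delta^2d^2/\eta\to0$.

LEMMA 5.1 *The following estimates hold on the boxes.*

(i) *We have $|Q|\asymp de^{-r}$, $|Y|\asymp e^{-r'}$, $|E|\le C|Q||Y|$ and $|\arg Q|,|\arg Y|\le\pi/10$. Together with their first two derivatives, $Q$ and $Y$ are $o(\delta)$ and $E$ is $o(\delta^2)$.*

(ii) *We have $Q_r=\nu Q$ and $Y_r=\nu Y\,\partial r'/\partial r$, where $-\partial r'/\partial r\asymp1$. Moreover, $Q_\xi=O(|Q|)$, $Y_x=O(|Y|)$, $Y_\xi=O(d|Y|)$ and $E_\xi=O(d|E|)$.*

(iii) *Suppose that $F$ is smooth and that the oscillation and second derivatives of $F-J$ are $O(\delta^2)$. Then $F$ has negative definite Hessian and an interior maximum. The matrix $M=(-F_{\xi\xi})^{-1}$ satisfies $M_{rr}\asymp d^2/\eta$ and $M_{rx},M_{xx}=O(d/\eta)$. Its entries with a shape index are $O(d/\sqrt\eta)$.*

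*Proof.* The functions $d^{-1}e^{-\nu r}Q$ and $e^{-\nu r'}Y$ do not depend on $r$. They have bounded derivatives and converge to nonzero limits, with arguments $3\pi/4$ and $-5\pi/4$. Thus

$$\arg Q=\pi(r/d-5/4)+o(1),\qquad \arg Y=\pi(r'/d-5/4)+o(1).$$

Together with (5.2) and $T\ge r+r'$, this proves (i) and (ii).

For (iii), let $\Lambda$ be diagonal, with entry $d/\sqrt\eta$ for $r$, entry $1/\sqrt\eta$ for $x$, and entry $1$ for each shape coordinate. By (5.1), the diagonal blocks of $-\Lambda F_{\xi\xi}\Lambda$ are bounded and uniformly positive definite. Its $rx$ entry is $O(1/d)$, and its other off-diagonal blocks are $O(\sqrt\eta)$. Its eigenvalues therefore lie in $[C^{-1},C]$, which gives the claims on the Hessian and on $M$.

At the maximum of $F$, the function $J$ is within $o(\eta)$ of its own maximum. By (5.1), the shapes there tend to $\sigma_*$. By (5.2), then, $r/d\to r_N$ and $x\to x_*$. The maximum is thus interior. ■

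For $|\zeta|,|q|<\delta$, define functions $S_{\mathbf w}$ recursively by $S_\emptyset(\zeta,q)=-\operatorname{Re}(\zeta q)$ and

$$S_{N\mathbf w}(\zeta,q)=\max_{\xi\in\Xi_N}F,\qquad F=J-\operatorname{Re}(\zeta Q)+S_{\mathbf w}(Y+E\zeta,q).\tag{5.3}$$

Thus $S_{\mathbf w}$ is the best net payoff of a chain of cells with types $\mathbf w$, entered in state $\zeta$, with terminal payoff $-\operatorname{Re}(\zeta_{\rm final}\,q)$. Let

$$\mathcal C=\{\zeta\ne0:\ |\arg\zeta|\le\pi/8\}.$$

The next lemma says that the interaction across a chain has the same sign whatever its length.

LEMMA 5.2 *For all words $\mathbf w$ simultaneously, $S_{\mathbf w}$ is smooth and*

$$\partial_\zeta\partial_qS_{\mathbf w}[\zeta',q']<0\qquad\text{for all }\zeta',q'\in\mathcal C.\tag{5.4}$$

*Proof.* We prove this by induction, together with the bounds $\|\partial_\zeta S_{\mathbf w}\|\le\delta$ and $\|\partial_\zeta^2S_{\mathbf w}\|\le1$. All claims hold for the empty word, and no constant below depends on the word.

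Assume the claims for $\mathbf w$. Lemma 5.1(iii) then applies to $F$ in (5.3). By the implicit function theorem, $S=S_{N\mathbf w}$ is smooth, with

$$S_\zeta=F_\zeta,\qquad S_{\zeta\zeta}=F_{\zeta\zeta}+F_{\zeta\xi}MF_{\xi\zeta},\qquad S_{\zeta q}=F_{\zeta q}+F_{\zeta\xi}MF_{\xi q}.$$

The first expression is $o(\delta)$ and the second is $O(\delta^2d^2/\eta)$. Both bounds are therefore inherited.

Fix $\zeta',q'\in\mathcal C$. Let $\ell=-\partial_\zeta\partial_qS_{\mathbf w}[\,\cdot\,,q']$, evaluated at $(Y+E\zeta,q)$. This real linear functional is positive on $\mathcal C$. Hence

$$\ell(\zeta'')\ge C^{-1}\|\ell\||\zeta''|\qquad\text{whenever }|\arg\zeta''|\le\pi/9.\tag{5.5}$$

By Lemma 5.1 and the two inductive bounds,

$$
\mathbf a:=\frac{F_{\zeta\xi}[\zeta']}{|\zeta'||Q|}=-\frac{\operatorname{Re}(\zeta'Q_\xi)}{|\zeta'||Q|}+o(1),\qquad
\mathbf b:=\frac{F_{\xi q}[q']}{\|\ell\||Y|}=-\frac{\ell(Y_\xi)}{\|\ell\||Y|}+o(1).
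$$

Since $\nu\to-1$ and $\partial r'/\partial r<0$, the bounds on the arguments and (5.5) give $\mathbf a_r\ge C^{-1}$ and $\mathbf b_r\le-C^{-1}$. All components of $\mathbf a$ and $\mathbf b$ are bounded, except for the shape components of $\mathbf b$, which are $O(d)$. Finally, $F_{\zeta q}[\zeta',q']=-\ell(E\zeta')$. Therefore

$$\frac{S_{\zeta q}[\zeta',q']}{\|\ell\||\zeta'||Q||Y|}\le C-\frac{d^2}{C\eta}+\frac{Cd}\eta+\frac{Cd^2}{\sqrt\eta}<0 .\qquad■$$

LEMMA 5.3 *Fix a storage function. There is no word $\mathbf w$ such that both $1\mathbf w1$ and $2\mathbf w2$ occur in itineraries of calibrated processes. A calibrated process with a cut at time $0$ is determined by its itinerary.*

*Proof.* At the cut following the $k$th cell, let $\zeta_k$ be the state. Write the restriction of the costate to the $\zeta$-plane there as $-\operatorname{Re}(\,\cdot\,q_k)$. These numbers have modulus less than $\delta$, and

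$$\zeta_k=Y(\xi_k)+E(\xi_k)\zeta_{k-1},\qquad q_{k-1}=Q(\xi_k)+E(\xi_k)q_k.\tag{5.6}$$

In particular, $\zeta_k=Y(\xi_k)(1+o(1))$ and $q_{k-1}=Q(\xi_k)(1+o(1))$.

Suppose that $i\mathbf wi$ occurs for both $i=1$ and $i=2$. In the $i$th occurrence, let $X^i,\zeta^i$ be the data at the beginning of $\mathbf w$, and let $\hat X^i,\hat\zeta^i,q^i$ be the data at its end. Cells of type 2 have larger $r$ and $r'$, so $|\zeta^2|=o(|\zeta^1|)$ and $|q^2|=o(|q^1|)$. Thus $\zeta^1-\zeta^2$ and $q^1-q^2$ belong to $\mathcal C$. Integrating (5.4) over the two segments gives

$$S_{\mathbf w}(\zeta^1,q^1)+S_{\mathbf w}(\zeta^2,q^2)<S_{\mathbf w}(\zeta^1,q^2)+S_{\mathbf w}(\zeta^2,q^1).\tag{5.7}$$

On the other hand, apply (2.3) to a chain of cells starting from $X^i$, and (2.4) at $\hat X^j$. This gives

$$S_{\mathbf w}(\zeta^i,q^j)\le V(X^i)-V(\hat X^j)-\operatorname{Re}(\hat\zeta^jq^j),\tag{5.8}$$

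with equality for $i=j$, by calibration. The right side is the sum of a term depending on $i$ and a term depending on $j$. This contradicts (5.7).

The equality case of (5.8), applied to a single cell, shows that $\xi_k$ is the maximizer defining $S_N(\zeta_{k-1},q_k)$. By Lemma 5.1, the derivative of this maximizer with respect to $(\zeta_{k-1},q_k)$ is $O(\delta d^2/\eta)$. So (5.6) expresses $(\zeta_k,q_{k-1})$ as a function of $(\zeta_{k-1},q_k)$ with Lipschitz constant $o(1)$.

For two processes with the same itinerary, the supremum over $k$ of the differences in $\zeta_k$ and $q_k$ is therefore at most half of itself. It vanishes, and the processes coincide. ■

Choose $\tau_0>0$ so small that all the preceding conclusions hold for $|\mu-\mu_0|\le\tau_0$ and all large $d$.

LEMMA 5.4 *If $\tau_0$ is small enough and then $d$ is large enough, only type 1 occurs at $\mu=\mu_0-\tau_0$, and only type 2 occurs at $\mu=\mu_0+\tau_0$.*

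*Proof.* Put

$$F_1(\Pi)=\min_Z\varphi_\Pi(Z),\qquad F_2(\Pi)=\min_Z\big[\varphi_\Pi(Z)+\varphi_\Pi((1+Z)/4)\big]-B_* .$$

Both functions are increasing. At $\Pi=1/25$ we have $F_N=N\mu_0$, $F_1'=2r_1\log4$ and $F_2'=(2r_2+1)\log4$. Since $2r_2+1<4r_1$, the function $F_2-2F_1$ is strictly decreasing near $1/25$. For small $\tau_0$, Proposition 4.1 places $\Pi$ in that neighborhood, with the minimum points inside the boxes.

Fix $\mu$, and let $d\to\infty$ along a sequence on which $\Pi\to\Pi_\infty$. By (5.1) and (5.2),

$$\eta^{-1}\max_{\Xi_N}J\to N\mu-F_N(\Pi_\infty).$$

By (2.2) and (2.3), every cell in the boxes has $J\le o(\eta)$, and every cell of a calibrated process has $J=o(\eta)$. Thus $N\mu\le F_N(\Pi_\infty)$, with equality if type $N$ occurs along the sequence.

If type 1 occurs, then $F_2\ge2F_1$ at $\Pi_\infty$. Hence $\Pi_\infty\le1/25$ and $\mu=F_1(\Pi_\infty)\le\mu_0$. If type 2 occurs, the inequalities are reversed and $\mu\ge\mu_0$. ■

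THEOREM 5.1 *Let $U$ be a compact interval of positive length that is not symmetric about $0$. There are positive numbers $\omega,\lambda,\gamma$, a compact interval $\mathcal K\subset(0,1)$, and a continuous map $\rho$ of $\mathcal K$ onto $[0,1]$ such that, for every $\kappa\in\mathcal K$, problem (1.1) has the following properties.*

(i) *There is exactly one maximizing limit occupational measure. It is generated by bang-bang controls made of cells whose types follow (2.6), with $\rho=\rho(\kappa)$.*

(ii) *If $\rho(\kappa)=m/n$ in lowest terms, this measure is carried by a periodic trajectory whose control switches $2(m+n)$ times per least period.*

(iii) *If $\rho(\kappa)$ is irrational, the mean payoff of every periodic trajectory is strictly smaller than the limit value.*

*Proof.* Normalize $U$ as in Section 2. Fix $d$ as in Lemma 5.4, and take the parameters (4.2). Let $\mathcal K$ correspond through (4.3) to $|\mu-\mu_0|\le\tau_0$.

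Fix $\kappa\in\mathcal K$ and a storage function. The cuts are exactly the idle times at which $z=a_*/5$, and the boxes are compact. So the calibrated processes with a cut at $0$ form a compact set, on which the itinerary is continuous. By Lemma 5.3, the itinerary maps this set homeomorphically onto a set $\Omega$ satisfying Proposition 2.3. Let $\rho(\kappa)$ be the resulting frequency. It does not depend on the storage function, since any two calibrate a common process.

The time shift on calibrated processes is the suspension of the shift on $\Omega$, with the duration of a cell as return time. It therefore has exactly one invariant probability. Proposition 2.1 now gives (i).

If $\rho=m/n$, the sequences (2.6) have least period $n$, and each period contains $m+n$ pulses. This gives (ii). An optimal periodic trajectory would give a calibrated process with a periodic itinerary, and hence a rational $\rho$. This gives (iii).

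It remains to prove that $\rho$ is continuous and onto. Let $\kappa_j\to\kappa$, and choose calibrated processes with a cut at $0$. By Observation 2.1, a subsequence converges to a calibrated process for $\kappa$. For each $n$, the first $n$ cell types eventually agree with those of the limit. Proposition 2.3 then gives $|\rho(\kappa_j)-\rho(\kappa)|\le2/n$ along the subsequence. Hence $\rho$ is continuous. By Lemma 5.4, it equals $0$ and $1$ at the two ends of $\mathcal K$. ■

In case (iii), no eventually periodic control is a limiting solution in the sense of Artstein (2002, Definition 2.1). We finish with an example that keeps both the control interval and the central symmetry of Veliov's problem.

THEOREM 5.2 *There are positive $\omega,\lambda,\gamma,\kappa,\gamma'$ such that, for the equations in (1.1) with $u\in[-1,1]$ and payoff*

$$f(y)=|y_1-\kappa y_2-\gamma y_3|+\gamma'|y_3|,$$

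*no periodic trajectory attains the limit value.*

*Proof.* Take the parameters of Theorem 5.1 for $U=[0,1]$, with $d$ large and $\rho(\kappa)$ irrational. For that problem $(\alpha,\beta)=(G/2,G)$; let $v$ be its value. Set $\gamma'=G\lambda$ and $f_\pm=|c\cdot y|\pm G\lambda y_3$. A bar will denote the mean over a period.

For a periodic control $u=1-2\chi$ we have $\lambda\bar y_3=\bar u$. Formula (2.1) with $\theta=2$ gives

$$\overline{f_+}=\overline{|c\cdot y|}+G\bar u=2G+4\max_\psi\overline{\psi(w-G/2)-G\chi}.\tag{5.9}$$

The reversal $(\chi(t),\psi(t))\mapsto(\psi(-t),\chi(-t))$ preserves the mean of $\psi\,(h*\chi)$. It turns the last mean in (5.9) into the mean of $L$ for $U=[0,1]$. Thus the supremum of $\overline{f_+}$ over periodic trajectories is $m=2G+4v$, and it is not attained. By symmetry the same holds for $f_-$.

Since $f=\max(f_+,f_-)$, its limit value is at least $m$. It remains to show that $\bar f<m$ for every periodic trajectory on which $y_3$ vanishes somewhere.

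Let $G_*=1-\kappa_*$, and let $m_0$ be the limit value of the planar problem with payoff $|y_1-\kappa_*y_2|$ and $u\in[-1,1]$. We claim that $m_0<2G_*$. Choose periodic controls whose mean payoffs tend to $m_0$; by symmetry we may take $\bar u\ge0$. In the planar version of (5.9) the right side is at most $2G_*$. If $m_0\ge2G_*$, then $\bar u\to0$, and the reversed processes satisfy $\bar L\to0$ and $\bar\psi\to1/2$. Proposition 2.1 then gives an invariant probability on calibrated planar processes under which $\psi$ has mean $1/2$. This contradicts Lemma 3.1(i), and proves the claim.

Choose $\tau_1>0$ with $m_0+G_*\tau_1<2G_*$. For large $d$, comparison with the planar system gives

$$\int(f-m)\le C-T/C\tag{5.10}$$

on every interval of length $T$ on which $|\lambda y_3|\le\tau_1$. If this inequality for $y_3$ holds at all times, we are done.

Otherwise consider the components of $\{|\lambda y_3|<\tau_1\}$ that contain a zero of $y_3$. Each has length at least $\tau_1/\lambda$, because $|\dot y_3|\le2$. On each interval between successive such components, $y_3$ has one sign and takes equal values at the two ends. Repeating the control of that interval periodically leaves $y_3$ unchanged, and changes $(y_1,y_2)$ by $O((1+t)e^{-t})$. The bound on $\overline{f_\pm}$ therefore gives $\int(f-m)\le C$ on that interval.

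Since $1/\lambda\to\infty$, the losses in (5.10) exceed these bounded gains for large $d$. Hence $\bar f<m$. ■

REMARK 5.1 *The impulse responses in Theorem 5.1 can be taken arbitrarily close in $L^1$ to that of a planar system with a double real eigenvalue. The construction uses a pair of nonreal eigenvalues, and Lemma 3.1 uses $\theta<2$. We do not know whether periodicity can fail for (1.2) in dimension three when the spectrum is real, or when $U$ is exactly symmetric.*

## References

ARTSTEIN, Z. (2002) An occupational measure solution to a singularly perturbed optimal control problem. *Control and Cybernetics*, **31**, No. 3.

ARTSTEIN, Z. and BRIGHT, I. (2010) Periodic optimization suffices for infinite horizon planar optimal control. *SIAM J. Control and Optimization*, **48**, 4963–4986.

AUBRY, S. and LE DAERON, P.Y. (1983) The discrete Frenkel–Kontorova model and its extensions I. *Physica D*, **8**, 381–422.

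BAK, P. and BRUINSMA, R. (1982) One-dimensional Ising model and the complete devil's staircase. *Physical Review Letters*, **49**, 249–251.

BOCHI, J. and MORRIS, I.D. (2026) A Poincaré–Bendixson theorem for Bebutov shifts and applications to switched systems. arXiv:2601.05863.

BOUSCH, T. and MAIRESSE, J. (2002) Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. American Mathematical Society*, **15**, 77–111.

BRIGHT, I. (2015) Planar infinite-horizon optimal control problems with weighted average cost and averaged constraints, applied to Cheeger sets. *ESAIM: COCV*, **21**, 1108–1119.

COLONIUS, F. and KLIEMANN, W. (1989) Infinite time optimal control and periodicity. *Applied Mathematics and Optimization*, **20**, 113–130.

FATHI, A. (1997) Théorème KAM faible et théorie de Mather sur les systèmes lagrangiens. *C. R. Acad. Sci. Paris, Série I*, **324**, 1043–1046.

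HUBBARD, J. (1978) Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts. *Physical Review B*, **17**, 494–505.

LOTHAIRE, M. (2002) *Algebraic Combinatorics on Words.* Cambridge University Press, Cambridge.

MARCHAND, M., HOOD, K. and CAILLÉ, A. (1987) Nonconvex interactions and the occurrence of modulated phases. *Physical Review Letters*, **58**, 1660.

MORRIS, I.D. (2025) Stability with respect to periodic switching laws does not imply global stability under arbitrary switching. arXiv:2510.08074.

MORSE, M. and HEDLUND, G.A. (1940) Symbolic dynamics II. Sturmian trajectories. *American J. Mathematics*, **62**, 1–42.

PONTRYAGIN, L.S., BOLTYANSKII, V.G., GAMKRELIDZE, R.V. and MISHCHENKO, E.F. (1962) *The Mathematical Theory of Optimal Processes.* Interscience, New York.

VELIOV, V. (1996) On the model simplification of control/uncertain systems with multiple time scales. *IIASA Working Paper* WP-96-82, Laxenburg.

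WILLEMS, J.C. (1972) Dissipative dynamical systems, Part I. *Archive for Rational Mechanics and Analysis*, **45**, 321–351.
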